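\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\SV}{\mathsf{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{\bf The Privacy Leakage of Deterministic Interval Observers:\\
A $T^{2/3}$ Law for Bounded-Error LTI Systems\\ under $\ell_2$ Adjacency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

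\begin{abstract}
An interval observer publishes bounds that are certain to contain an output of
an uncertain system. We determine how much a deterministic observer of this kind
must reveal about its measurements. The leakage over $T$ steps is the logarithm
of the largest number of published streams that can arise from the data in one
ball of fixed radius. We consider any bounded-error linear time-invariant (LTI)
system with noise on every sensor. The prescribed interval width lies strictly
above the best width attainable without privacy, and strictly below the width
that the process disturbances force when the data are ignored. The least leakage
is then $\Theta(T^{2/3})$ for $\ell_2$ balls and $\Theta(T^{p/(p+1)})$ for
$\ell_p$ balls. The lower bound covers all causal deterministic observers,
including nonlinear and time-varying ones. The upper bound is attained by a
quantizer whose thresholds depend on its earlier outputs. For $\ell_2$ balls,
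either secret randomness or offline processing reduces the leakage to
$O(\sqrt T)$. For sums of individually measured agents, in a specified range of
widths, we also obtain the exact leading constant.
\end{abstract}

\section{Introduction}

Operators of cyber-physical systems often have to publish certified bounds on an
aggregate, such as a total load or a total production, that is computed from
confidential measurements. The certificates are worst-case statements, and it is
natural to want a privacy guarantee of the same kind, one that holds without any
random number generator. Khajenejad and Mart\'inez \cite{KM} put forward this
goal for interval observers. They ask for a deterministic mechanism whose
published intervals cannot be inverted to tell nearby data apart. Here we
determine, in terms of worst-case information leakage, how far any such
mechanism can go.

\emph{Literature Review.} Differential privacy has been developed for filters
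\cite{LP}, interval observers \cite{DL} and zonotopic estimators \cite{DLJA},
and it relies on randomization. A volumetric privacy measure for systems with
bounded disturbances is studied in \cite{Vol}. The guaranteed privacy of
\cite{KM} requires the intervals produced by adjacent data to be close and to
overlap. This limits the sensitivity of the release, but not the information
carried by its endpoints. Indeed, the midpoint of the observer in \cite{KM} is a
known affine function of the data, which an adversary reads exactly.

An established measure of what a deterministic map reveals is the logarithm of
the number of values it takes on the data the adversary considers possible. This
is its min-entropy leakage \cite{Smith} and its maximal leakage \cite{IWK}, and
it is the privacy budget in Farokhi's noiseless privacy \cite{Far}. It is shown
in \cite{Far} that quantization makes this budget finite and that budgets add
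over releases, which gives $O(T)$ over $T$ steps.

The same count appears in the geometry of rounding \cite{HK,VW1,VW2,GKKM}. For
every partition of $\R^n$ into cells of volume at most one, some $\ell_\infty$
ball of radius $r$ meets at least $(1+2r)^n$ cells, and some $\ell_2$ ball of
fixed radius meets $e^{\Omega(\sqrt n)}$ cells \cite{VW2}. Random coverings
nearly attain the first bound \cite{GKKM}, and the order $\sqrt n$ is that of
the spherical cubes of \cite{KORW}. These bounds do not involve dynamics or
causality. We show that causality changes the exponent for $\ell_2$ balls.

\emph{Contributions.} Consider a bounded-error LTI system with noise on every
sensor, and a width $\omega$ strictly between the thresholds $\omega_0$ and
$\omega_\infty$ of \eqref{eq:thresholds}. Our main result,
Theorem~\ref{thm:law}, is that the least leakage of a causal deterministic
interval observer of width $\omega$, over $\ell_p$ balls of fixed radius, is
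\[
  \Theta\big(T^{p/(p+1)}\big),\qquad 1\le p\le\infty .
\]
Thus no such observer has a finite privacy budget over an infinite horizon. For
$p<\infty$, however, the leakage per step can be driven to zero at an
arbitrarily small cost in width.

Behind this law is a formula for causal quantization of arbitrary real streams.
Up to an additive $O(\ln n)$, the optimal leakage over $n$ samples is the
logarithm of the volume of a cube plus a ball (Theorems~\ref{thm:tree} and
\ref{thm:exact}). The optimal quantizer uses a fixed public table, whose
existence we prove probabilistically. A fully explicit quantizer loses at most a
factor $O(\ln T)$ for $p<\infty$. For $p=2$ we show that randomized causal
observers have optimal leakage $\Theta(\sqrt T)$, and that deterministic offline
ones achieve $O(\sqrt T)$ (Theorem~\ref{thm:price}). For a general system we
bound the leading constant from both sides without determining it. The two
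bounds coincide for a class of aggregation problems (Corollary~\ref{cor:sum}).

\section{Preliminaries}

\emph{Notation.} We write $y_{1:k}$ for the stacked vector $(y_1,\dots,y_k)$,
and $\|\cdot\|_p$ for the $\ell_p$ norm over all entries. The closed unit
$\ell_p$ ball of $\R^n$ is $B_p^n$. The symbol $\#$ denotes cardinality, $\vol$
denotes Lebesgue measure in the relevant dimension (equal to $1$ in dimension
zero), and $t!$ is the gamma function at $1+t$. We put
$\kappa\triangleq p/(p+1)$, with $\kappa=1$ for $p=\infty$. In asymptotic
statements only the horizon varies, unless we say otherwise.

\begin{defn}[Causal Quantizer]
A causal quantizer $Q$ maps each real sequence $u$ to a real sequence $c$ such
that $c_k$ depends only on $u_{1:k}$ and $u_k\in[c_k,c_k+1]$. For
$X\subset\R^n$, $Q(X)$ is the set of outputs $c_{1:n}$ produced by inputs in
$X$.
\end{defn}

\begin{prop}[Cube Plus Ball]\label{prop:steiner}
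Let $K\subset\R^n$ be nonempty, compact and convex, and let $K_S$ be its
projection on the coordinates in $S$. Then
\begin{equation}\label{eq:steiner}
  \vol(K+[0,1]^n)=\sum_{S\subset\{1,\dots,n\}}\vol(K_S).
\end{equation}
In particular,
$\SV_p(n,r)\triangleq\vol(rB_p^n+[0,1]^n)=\sum_{j=0}^n\binom nj r^j\vol(B_p^j)$
and $\SV_\infty(n,r)=(1+2r)^n$. For $p<\infty$ and fixed $r>0$,
\begin{equation}\label{eq:asym}
  \ln\SV_p(n,r)\sim C_p\,(rn)^\kappa,\qquad
  C_p\triangleq\kappa^{-1}p^{1/(p+1)}\big(2\,(1/p)!\big)^\kappa ,
\end{equation}
so that $C_2=\frac32(2\pi)^{1/3}$. The asymptotics \eqref{eq:asym} remain valid
if $rB_p^n$ is replaced by $rB_p^n\cap[-t,t]^n$ with $t>0$ fixed.
\end{prop}

\begin{proof}
Adding a unit coordinate segment to a convex set increases its volume by the
volume of its projection along that segment. Induction gives the classical
identity \eqref{eq:steiner}.

Recall that $\vol(B_p^j)=(2(1/p)!)^j/(j/p)!$, and put $x=2(1/p)!\,rn$. Since
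$u!\ge(u/e)^u$ for real $u\ge0$, the logarithm of the $j$th term of $\SV_p$ is
at most
\[
  j\ln x-j\ln(j/e)-(j/p)\ln\big(j/(pe)\big).
\]
This expression is largest at $j_*=p^{1/(p+1)}x^\kappa$, where it equals
$j_*/\kappa=C_p(rn)^\kappa$. There are $n+1$ terms, which proves the upper
bound. For $j=\lfloor j_*\rfloor=o(n)$, the inequality
$\binom nj\ge(n-j)^j/j!$ and Stirling's formula give the lower bound.

For the last claim we may assume $t<r$. Since $B_p^j$ contains a double cone
over $B_p^{j-1}$, we have $\vol(B_p^j)\ge\frac2j\vol(B_p^{j-1})$. Hence the
fraction of $rB_p^j$ outside $[-t,t]^j$ is at most
$j^2(1-(t/r)^p)^{(j-1)/p}$. This tends to zero at $j=\lfloor j_*\rfloor$.
\end{proof}

\section{Problem Formulation}

\subsection{System Assumptions}

Consider the plant
\begin{equation}\label{eq:plant}
  \mathcal G:\quad x_{k+1}=Ax_k+Ww_k,\qquad y_k=Cx_k+Vv_k,\qquad z_k=\Gamma x_k,
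\end{equation}
with private measurements $y_k\in\R^m$, $k\ge1$, and a scalar $z_k$ to be
enclosed. Vector outputs are covered in Remark~\ref{rem:scope}. A \emph{run} is
a trajectory with $\|w_k\|_\infty\le1$, $\|v_k\|_\infty\le1$ and $x_0$ in a
given compact box centered at zero. General boxes, as in \cite{KM}, reduce to
this form by subtracting a known nominal trajectory and rescaling the columns of
$W$ and $V$. Let $\Y_T\subset\R^{mT}$ be the set of data $y_{1:T}$ produced by
runs.

\begin{assume}[Noisy Sensors]\label{ass:noise}
The matrix $V$ has full row rank. We fix $\nu>0$ such that every vector in
$[-\nu,\nu]^m$ equals $Vv$ for some $\|v\|_\infty\le1$.
\end{assume}

\begin{defn}[Interval Observer]\label{def:obs}
An interval observer $\M$ is a sequence of maps $\M_k$ from $\Y_k$ to compact
intervals such that $z_k\in\M_k(y_{1:k})$ for every run. Its \emph{width} is
$\limsup_{k\to\infty}\sup_{y\in\Y_k}\diam\M_k(y)$.
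\end{defn}

Such observers are causal and deterministic, and have no other imposed
structure. Two widths are intrinsic to the plant. With $R_k$ the largest value
of $z_k$ over runs with $y_{1:k}=0$, they are
\begin{equation}\label{eq:thresholds}
  \omega_0\triangleq2\limsup_{k\to\infty}R_k,\qquad
  \omega_\infty\triangleq2\sum_{j\ge0}\|\Gamma A^jW\|_1\in[0,\infty].
\end{equation}
By symmetry $\M_k(0)$ contains $\pm R_k$, so no observer has width below
$\omega_0$. At the other end, suppose that $(A,W)$ is stabilizable and
$\omega_\infty<\infty$. Then $\Gamma A^k\to0$, because the modes that do not
decay lie in the reachable subspace. The range of $z_k$ over all runs is then an
observer of width $\omega_\infty$ that ignores the data. The range of interest
is therefore $\omega_0<\omega<\omega_\infty$.

\subsection{Guaranteed Leakage}

Fix an adjacency radius $\rho>0$ and an exponent $p\in[1,\infty]$. The case
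$p=2$ describes a contribution of bounded energy, as in the adjacency relation
of \cite{KM}. The case $p=\infty$ describes a persistent contribution.

\begin{defn}[Leakage]\label{def:leak}
With $\M_{1:T}(y)$ denoting the first $T$ published intervals, the leakage of
$\M$ is
\[
  \epsilon_T(\M)\triangleq\sup_{y\in\Y_T}\ \ln\#\big\{\M_{1:T}(y'):\
  y'\in\Y_T,\ \|y'-y\|_p\le\rho\big\}.
\]
\end{defn}

This is the budget of \cite{Far}, with a ball in place of the possible records
of one individual. Suppose that side information confines the data to such a
ball. Under any prior, the release multiplies the probability of correctly
guessing any function of the data by at most $e^{\epsilon_T}$ \cite{Smith,IWK}.

The leakage also limits inversion. Let the data be uniform on a Euclidean ball
of radius $\rho$ inside $\Y_T$, let $p=2$ and $n=mT$, and let $\M$ be
measurable. Balls minimize the second moment among sets of given volume. So if
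the published streams have probabilities $\pi_i$, the mean squared error of any
reconstruction is at least $\sum_i\pi_i^{1+2/n}\ge e^{-2\epsilon_T/n}$ times the
prior variance. Sublinear leakage thus leaves almost all of that variance
unexplained. This guarantee is weaker than differential privacy: two given
signals with different outputs are distinguished with certainty.

The set $\Y_T$ has nonempty interior. Hence an observer whose midpoint is a
nonconstant affine function of the data, such as that of \cite{KM}, has
$\epsilon_T=\infty$.

\begin{problem}[Least-Leakage Interval Observer Design]\label{prob}
Given $\mathcal G$, $\rho$, $p$ and $\omega\in(\omega_0,\omega_\infty)$, find
the slowest possible growth of $\epsilon_T(\M)$ among interval observers of
width at most $\omega$, and an observer that attains it.
\end{problem}

\section{Low-Leakage Interval Observer Design}

The design has three steps. \textbf{(i)} We combine a linear estimator with a
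causal quantizer, so that the intervals are correct whichever quantizer is used.
\textbf{(ii)} We give every history of the quantizer its own thresholds. Data
can then lie near the thresholds of some possible histories, but not near those
of most of them. \textbf{(iii)} We bound the number of histories by a volume and
apply Proposition~\ref{prop:steiner}.

\subsection{Framer Structure}

The first inequality below is the classical optimality of linear estimates in
worst-case estimation; see \cite{MT}.

\begin{prop}[Linear Estimator]\label{prop:linear}
Under Assumption~\ref{ass:noise} there are $f_k\in\R^{mk}$ such that
$|z_k-f_k^\top y_{1:k}|\le R_k$ for every run, and $\|f_k\|_1\le R_k/\nu$.
\end{prop}

\begin{proof}
The largest $z_k$ consistent with $y\in\Y_k$ is a concave function of $y$, and
$0$ is interior to $\Y_k$. A supergradient $f_k$ at $0$ gives
$z_k\le R_k+f_k^\top y_{1:k}$. Negating the run gives the other inequality. Runs
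with $x\equiv0$ have $z_k=0$ and produce all of $[-\nu,\nu]^{mk}$, so
$\nu\|f_k\|_1\le R_k$.
\end{proof}

Fix a step $s>0$ and a causal quantizer. In the \emph{input form}, the entries
of $y_1/s,y_2/s,\dots$ are quantized one at a time, and each output $c$ is
converted to $s(c+\frac12)$. This yields a signal $\hat y$ with
$\|\hat y-y\|_\infty\le s/2$, and we publish
\begin{equation}\label{eq:input}
  \M_k=f_k^\top\hat y_{1:k}+[-\alpha R_k,\alpha R_k],\qquad
  \alpha\triangleq1+\frac{s}{2\nu}.
\end{equation}
These intervals are correct because
$|f_k^\top(\hat y_{1:k}-y_{1:k})|\le sR_k/(2\nu)$, and their width is
$\alpha\omega_0$. The signal $\hat y$ is a valid measurement for sensor noise
bounds inflated by $\alpha$, which plays the role of the perturbation factor in
\cite{KM}. It can equally be fed to any recursive observer designed for those
bounds.

In the \emph{output form}, we take any linear estimator
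$\hat z_k=g_k^\top y_{1:k}$ with $|z_k-\hat z_k|\le\hat R_k$ on all runs. We
quantize $\hat z_1/s,\hat z_2/s,\dots$ and publish
\begin{equation}\label{eq:output}
  \M_k=[\,sc_k-\hat R_k,\ sc_k+s+\hat R_k\,].
\end{equation}
These intervals are correct as well. In both forms the release is a function of
the quantizer output.

\subsection{History-Dependent Quantization}

Fix an integer $J\ge2$. A \emph{table} $\tau$ assigns a number in $[0,1)$ to
every finite word over $\Z/J\Z$, including the empty word. It defines the causal
quantizer
\begin{equation}\label{eq:tree}
  Q_\tau:\quad \tau_k=\tau(i_{1:k-1}\bmod J),\qquad
  i_k=\lfloor u_k-\tau_k\rfloor,\qquad c_k=i_k+\tau_k .
\end{equation}
The table is public and fixed before any data arrive. Labeling a tree of
histories at random is familiar from tree codes \cite{Sch}. Here we need one
table that works for all inputs and all horizons.

\begin{thm}[Volume Bound]\label{thm:tree}
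For each $n\ge1$ let $K_n\subset[-\Delta,\Delta]^n$ be nonempty and compact, and
let $J>2\Delta+2$. There is a table $\tau$ such that, for all $n$ and all
$u\in\R^n$,
\begin{equation}\label{eq:volbound}
  \#Q_\tau(u+K_n)\le22\,n^2\ln(2Jn)\,\vol(K_n+[0,1]^n).
\end{equation}
A table with independent uniform entries has this property with probability at
least $3/4$.
\end{thm}

\begin{proof}
Draw the entries independently and uniformly. Fix $n$ and $u$, and put
\[
  X=u+K_n+[0,1/n]^n,\qquad E=X-[0,1)^n,\qquad \Upsilon=\vol(E).
\]
Each word $i\in\Z^k$ determines a corner $c(i)\in\R^k$ through \eqref{eq:tree}.
The inputs that produce it form the cube $c(i)+[0,1)^k$. Thus $\#Q_\tau(X)$ is
the number of $i\in\Z^n$ with $c(i)\in E$.

\emph{Step 1: weights.} For $c\in\R^k$ let $\phi(c)$ be the $(n-k)$-dimensional
volume of the section $\{c':(c,c')\in E\}$. For $k=0$ this is $\Upsilon$, and
for $k=n$ it is the indicator of $E$. Every line parallel to an axis meets $E$
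in a union of disjoint intervals of length at least one. An interval of length
$l\ge1$ contains at most $2l$ points of a translate of $\Z$. By Fubini's
theorem, for $k<n$ and all $t\in\R$,
\begin{equation}\label{eq:weights}
  \int_\R\phi(c,x)\,dx=\phi(c),\qquad \phi(c,t)\le\phi(c)\le\Upsilon,\qquad
  \sum_{j\in\Z}\phi(c,j+t)\le2\phi(c).
\end{equation}
Put $\Phi_k=\sum_{i\in\Z^k}\phi(c(i))$. Then $\Phi_0=\Upsilon$ and
$\Phi_n=\#Q_\tau(X)$.

\emph{Step 2: independence.} Call a word $i$ live if $\phi(c(i))>0$. At the
first position where two live words of equal length differ, they use the same
table entry. Their corners at that position lie in a coordinate projection of
$E$, which has diameter at most $2\Delta+2<J$. Hence distinct live words are
distinct modulo $J$.

Condition on the table entries of all words of length less than $k$. Then
$\Phi_{k+1}$ is a sum of independent variables $\xi_i$, one for each live word
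$i$ of length $k$, where $\xi_i$ is the total weight of the one-letter
extensions of $i$. By \eqref{eq:weights}, $\xi_i\in[0,2\Upsilon]$ and
$\mathbb E\xi_i=\phi(c(i))$.

\emph{Step 3: concentration.} For $0\le\lambda\le1/(2\Upsilon)$, the inequality
$e^x\le1+x+x^2$ on $[0,1]$ gives
\[
  \mathbb Ee^{\lambda\xi_i}\le\exp\big((\lambda+2\Upsilon\lambda^2)\phi(c(i))\big).
\]
The numbers $\lambda_k=1/(2\Upsilon(k+1))$ satisfy
$\lambda_{k+1}+2\Upsilon\lambda_{k+1}^2\le\lambda_k$. Hence
$e^{\lambda_k\Phi_k}$ is a supermartingale, and
\begin{equation}\label{eq:mgf}
  \mathbb Ee^{\lambda_n\Phi_n}\le e^{1/2}.
\end{equation}
By Markov's inequality, $\Phi_n\le4n(n+1)\ln(2Jn)\,\Upsilon$ except with
probability at most $e^{1/2}(2Jn)^{-2n}$. Lengthening one side of the cube from
$1$ to $1+1/n$ multiplies the volume of its sum with $K_n$ by at most $1+1/n$,
as one sees on each line parallel to that side. So
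$\Upsilon\le e\vol(K_n+[0,1]^n)$. Since $8e<22$, this bound on $\Phi_n$ is at
most the right side of \eqref{eq:volbound}.

\emph{Step 4: all inputs.} Apply the above to the $(Jn)^n$ points $u$ of
$n^{-1}\Z^n\cap[0,J)^n$, for every $n$. The total failure probability is at most
$e^{1/2}\sum_{n\ge1}(4Jn)^{-n}<1/4$. Translating the input by a vector of
$J\Z^n$ translates the output by the same vector. Up to such a translation,
every translate of $K_n$ lies in one of the sets $X$ just considered.
\end{proof}

\begin{rem}[Short Tables]
For a given horizon $n$, the table can be specified by $O(n^2\ln(Jn))$ real
numbers. Let $L=\lceil2n\ln(2Jn)\rceil$ and read a word of length $k$ as an
integer $H$ in base $J$. Give it the entry $\sum_{l<L}\vartheta_{k,l}H^l\bmod1$,
with independent uniform coefficients $\vartheta_{k,l}$. Any $L$ entries at one
depth are independent and uniform, since a nonsingular integer Vandermonde
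matrix preserves the uniform measure on the torus. Each term of $\Phi_n^L$
involves at most $L$ entries per depth. So $\mathbb E\Phi_n^L$ is unchanged, and
it is at most $e^{1/2}L!\lambda_n^{-L}$ by \eqref{eq:mgf}. Hence
$\Pr(\Phi_n\ge eL/\lambda_n)\le e^{1/2-L}$, and \eqref{eq:volbound} follows for
this $n$ with a larger absolute constant.
\end{rem}

\subsection{Observer Synthesis}

\begin{thm}[Achievable Leakage]\label{thm:upper}
Let Assumption~\ref{ass:noise} hold, and let $\omega>\omega_0$ and $\rho>0$.

\textup{(i)} Let $p\in[1,\infty]$, and choose $s>0$ with
$\alpha\omega_0\le\omega$. For a suitable table, the observer \eqref{eq:input}
has width at most $\omega$ and
\[
  \epsilon_T\le\ln\SV_p(mT,\rho/s)+O(\ln T)=O(T^\kappa).
\]

\textup{(ii)} Let $p=2$. Suppose that the estimator in \eqref{eq:output} has
$\hat R\triangleq\limsup_k\hat R_k<\omega/2$ and
$\gamma\triangleq\sup_k\|g_k\|_2<\infty$, and put $s=\omega-2\hat R$. For a
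suitable table, the observer \eqref{eq:output} has width $\omega$ and
\[
  \limsup_{T\to\infty}\frac{\epsilon_T}{T^{2/3}}\le
  C_2\Big(\frac{\rho\gamma}{\omega-2\hat R}\Big)^{2/3}.
\]
\end{thm}

\begin{proof}
For (i), apply Theorem~\ref{thm:tree} with $K_n=(\rho/s)B_p^n$, and then
Proposition~\ref{prop:steiner} at $n=mT$. For (ii), let $F$ be the matrix with
rows $g_1^\top,\dots,g_T^\top$, padded with zeros, and take
$K_T=(\rho/s)FB_2^{mT}$. Let $F_S$ consist of $j$ of these rows. By Hadamard's
inequality, the corresponding projection of $K_T$ has volume
\[
  (\rho/s)^j\det(F_SF_S^\top)^{1/2}\vol(B_2^j)\le(\rho\gamma/s)^j\vol(B_2^j).
\]
Thus $\vol(K_T+[0,1]^T)\le\SV_2(T,\rho\gamma/s)$ by \eqref{eq:steiner}, and we
conclude as before.
\end{proof}

For a time-invariant estimator, $\gamma$ is its $\mathcal H_2$ norm. We next
give a quantizer that needs no table. Its building block is a triangular cube
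tiling of the kind introduced in \cite{VW1}. Divide the stream into blocks, the
$j$th of length $\lceil j^{1/p}\rceil$. Within a block of length $b$, indexed by
$k=1,\dots,b$, start from $S_1=0$ and set
\begin{equation}\label{eq:explicit}
  i_k=\lfloor u_k-S_k/b\rfloor,\qquad c_k=i_k+S_k/b,\qquad S_{k+1}=S_k+k\,i_k .
\end{equation}

\begin{prop}[Explicit Design]
For $p<\infty$, the observer \eqref{eq:input} with the quantizer
\eqref{eq:explicit} has $\epsilon_T=O(T^\kappa\ln T)$.
\end{prop}

\begin{proof}
Consider two inputs to one block that differ by at most $1/b$ in each entry. Put
$\delta_k=i_k-i_k'$ and $D_k=S_k-S_k'$. The integer $b\delta_k+D_k$ equals
$b(c_k-c_k')$, and $|c_k-c_k'|<1+1/b$. Hence $|b\delta_k+D_k|\le b$.

At the first $k$ with $\delta_k\ne0$, this gives $|D_{k+1}|=k$. Whenever
$0<|D_k|<k$, it gives $\delta_k\in\{0,-\operatorname{sign}D_k\}$, and so
$0<|D_{k+1}|<k+1$. Different outputs therefore satisfy $0<|D_{b+1}|\le b$. It
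follows that a cube of side $1/b$ produces at most $b+1$ outputs in the block.

The first $n=mT$ samples meet $O(n^\kappa)$ blocks, the longest of length
$b=O(n^{1/(p+1)})$. A cube of side $1/b$ in $\R^n$ thus produces at most
$(b+1)^{O(n^\kappa)}$ outputs. If $\|d\|_p\le r=\rho/s$ and $g$ is a nearest
integer vector to $bd$, then $|g_k|\le2b|d_k|$, so
$\|g\|_1\le\|g\|_p^p\le(2br)^p$. Consequently $rB_p^n$ is covered by at most
$(2n+1)^{(2br)^p}$ such cubes. Multiplying the two counts proves the claim.
\end{proof}

\section{Optimality Analysis}

\subsection{Lower Bound for All Deterministic Observers}

Whatever it has published so far, a causal mechanism must keep placing new
thresholds. We exploit this by choosing the center of the ball one step at a
time, against all surviving histories at once.

\begin{lem}[Sequential Cuts]\label{lem:cuts}
Let $I$ be a compact interval of length $D$. Let $s,t,\eta,r>0$, and let $G\ge1$
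be an integer with $Gs+2t<D$. Suppose that labels $\chi_1,\dots,\chi_n$ are
assigned to all $\theta,\theta'\in I^n$ with
$\|\theta'-\theta\|_\infty\le t+\eta$, in such a way that:

\textup{(a)} $\chi_l$ depends only on $\theta_{1:l-1}$ and $\theta'_{1:l}$;

\textup{(b)} for fixed $\theta_{1:l-1}$ and $\theta'_{1:l-1}$, two values of
$\theta'_l$ with the same $\chi_l$ are at most $s$ apart.

\noindent Put $\beta=G/D$ and $B=rB_p^n\cap[-t,t]^n$. Then, for some
$\theta\in I^n$, those $\theta'$ that also satisfy
$\|\theta'-\theta\|_p\le r+n\eta$ produce at least $\vol(\beta B+[0,1]^n)$
different label sequences.
\end{lem}

\begin{proof}
Let $\mu$ be a unit mass at zero plus $\beta$ times Lebesgue measure on $\R$.
For $d\in\R^l$ put $\psi_l(d)=\mu^{\otimes(n-l)}\{d':(d,d')\in B\}$. Then
$\psi_n$ is the indicator of $B$, and
\begin{equation}\label{eq:psi}
  \psi_{l-1}(d)=\psi_l(d,0)+\beta\int_\R\psi_l(d,x)\,dx .
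\end{equation}
The coordinate sections of $B$ through zero equal its coordinate projections, so
$\psi_0=\vol(\beta B+[0,1]^n)$ by \eqref{eq:steiner}.

We construct $\theta_{1:l}$ together with a finite family of pairs
$(\theta'_{1:l},d)$, where $d\in[-t,t]^l$. We require that
$|\theta'_i-\theta_i|\le|d_i|+\eta$ for $i\le l$, that different members have
different label sequences, and that the total weight $\sum\psi_l(d)$ is at least
$\psi_0$. For $l=0$ the family has one empty member.

Given the family at stage $l-1$, fix a member. The level sets of
$\theta'_l\mapsto\chi_l$ partition $I$ into cells of diameter at most $s$.
Choose $G$ disjoint closed subintervals of $I$ of length $s$, at distance at
least $t$ from the ends of $I$. The cell containing the left end of such a
subinterval has its supremum in that subinterval. Call these $G$ distinct
suprema the \emph{cuts} of the member. An open interval containing $j$ cuts
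meets at least $j+1$ cells: it meets the $j$ cells with these suprema, and it
contains a point of $I$ to the right of all of them.

For a trial value $x\in I$ of $\theta_l$, list the cuts within distance $t$ of
$x$ as $c_1,c_2,\dots$, in order of increasing distance. By the last observation
we can choose successively $x_0=x,x_1,x_2,\ldots\in I$ in different cells, with
$|x_j-x|<|c_j-x|+\eta$. Extend the member by $(\theta'_l,d_l)=(x,0)$ and by each
pair $(x_j,c_j-x)$. These extensions have total weight
\[
  \psi_l(d,0)+\sum_{\text{cuts }c}\psi_l(d,c-x),
\]
because the omitted cuts contribute zero. Every cut is at least $t$ from the
ends of $I$. By \eqref{eq:psi}, the average of this weight over $x\in I$ is
therefore $\psi_{l-1}(d)$. Summing over the members, we find a single value
$\theta_l=x$ for which the total weight does not decrease.

At stage $n$, the total weight is the number of members with $d\in B$. Each of
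them satisfies $\|\theta'-\theta\|_p\le r+n\eta$.
\end{proof}

\begin{thm}[Optimal Causal Quantization]\label{thm:exact}
For every causal quantizer $Q$, every $n\ge1$, $r>0$ and $p\in[1,\infty]$,
\[
  \sup_{u\in\R^n}\#Q(u+rB_p^n)\ge\SV_p(n,r).
\]
For fixed $r$ and $p$, one quantizer attains this bound for all $n$ up to a
factor $O(n^2\ln(2n))$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:cuts} with $\chi_l$ the $l$th output of $Q$ on $\theta'$.
Take $s=1$, a radius $r'<r$, $t=r'$, $\eta=(r-r')/n$ and $D=G+2r'+1$. The
supremum is then at least $\SV_p(n,r'G/D)$. Let $G\to\infty$ and $r'\to r$. The
second claim follows from Theorem~\ref{thm:tree}.
\end{proof}

An observer, unlike a quantizer, only has to handle data that the plant can
produce. We embed the lemma in the dynamics by means of the following objects.

\begin{defn}[Probe]
A probe for width $\omega$ is a triple $(b,a,h)$ with $h>\omega/2$ and the
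following two properties. Some run with $x_0=0$ and $v=0$ has $y_{1:b}=a$. Some
run with $x_0=0$, possibly the same one, has $y_{1:b}=a$ and $z_b=h$.
\end{defn}

A probe exists whenever $\omega<\omega_\infty$. Indeed, choose $b$ with
$h=\sum_{j<b}\|\Gamma A^jW\|_1>\omega/2$, and let $w_{b-1-j}$ be the sign vector
of $\Gamma A^jW$ in both runs. If $\omega>\omega_0$, every probe has $a\ne0$.
Otherwise, delaying the second run would give $R_k\ge h$ for all $k\ge b$.

\begin{thm}[Leakage Law]\label{thm:law}
Let Assumption~\ref{ass:noise} hold, and let $\omega_0<\omega<\omega_\infty$,
$\rho>0$ and $p\in[1,\infty]$. Every interval observer of width at most $\omega$
has $\epsilon_T=\Omega(T^\kappa)$, and some such observer has
$\epsilon_T=O(T^\kappa)$. For $p<\infty$, every such observer and every probe
for width $\omega$ satisfy
\begin{equation}\label{eq:lower}
  \liminf_{T\to\infty}\frac{\epsilon_T}{T^\kappa}\ge
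  C_p\Big(\frac{\rho}{2b\|a\|_p}\Big)^\kappa .
\end{equation}
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(i). For the lower bound, fix an
observer, a probe, and $\omega'\in(\omega,2h)$. After some time $k_0$, all
published intervals have length at most $\omega'$. Keep the state and the noise
at zero until $k_0$, and follow this by $n=\lfloor(T-k_0)/b\rfloor$ blocks of
length $b$.

Let $\theta,\theta'\in[-1,1]^n$ satisfy
$\|\theta'-\theta\|_\infty\le\nu/\|a\|_\infty$. In block $l$, apply $\theta_l$
times the process disturbance of the first run of the probe, and add the sensor
error $(\theta'_l-\theta_l)a$. Assumption~\ref{ass:noise} allows this. After the
last block, apply no noise. The state does not depend on $\theta'$, so the
resulting data $y(\theta,\theta')\in\Y_T$ satisfy
\begin{equation}\label{eq:dist}
  \|y(\theta,\theta')-y(\theta,\theta)\|_p=\|a\|_p\,\|\theta'-\theta\|_p .
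\end{equation}

The data in block $l$ equal $\theta'_la$ plus a free response determined by
$\theta_{1:l-1}$. Hence the interval $\chi_l$ published at the end of that block
satisfies condition (a) of Lemma~\ref{lem:cuts}. Let $\zeta_l$ be the free
response of $z$ at that time. The same data up to the end of block $l$ arise if
we use, in that block, $\theta'_l$ times the process and sensor noise of the
second run of the probe. Therefore
\begin{equation}\label{eq:contain}
  \zeta_l+\theta'_lh\in\chi_l .
\end{equation}
This gives condition (b) with $s=\omega'/h<2$.

Choose $t>0$ with $s+2t<2$ and $2t\le\nu/\|a\|_\infty$. Choose
$r<\rho/\|a\|_p$, and $\eta\in(0,t]$ with $r+n\eta\le\rho/\|a\|_p$. Now apply
Lemma~\ref{lem:cuts} with $I=[-1,1]$ and $G=1$. Together with \eqref{eq:dist},
it yields
\[
  \epsilon_T\ge\ln\vol\big(\tfrac12(rB_p^n\cap[-t,t]^n)+[0,1]^n\big).
\]
For $p=\infty$ the right side is $n\ln(1+\min\{r,t\})$. For $p<\infty$ it is
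asymptotic to $C_p(rT/(2b))^\kappa$ by Proposition~\ref{prop:steiner}. Letting
$r\to\rho/\|a\|_p$ proves \eqref{eq:lower}.
\end{proof}

\begin{rem}[Vector Outputs and Delays]\label{rem:scope}
For a vector $z_k$, measure width in the $\ell_\infty$ norm and let $\omega_0$
and $\omega_\infty$ be the maxima of \eqref{eq:thresholds} over the rows of
$\Gamma$. The law is unchanged: one signal $\hat y$ serves all rows in
\eqref{eq:input}, and the lower bound needs only one row. The order is also
unchanged if the interval for $z_k$ may be published a fixed number of steps
late. In that case, use a probe whose two runs coincide, and extend each block
and the vector $a$ by that many undisturbed steps.
\end{rem}

\subsection{The Price of Determinism and Causality}

A \emph{randomized observer} also depends on a secret seed that is independent
of the data. We require correct intervals for every seed, and the supremum that
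defines its width ranges over seeds as well. Its maximal leakage \cite{IWK} is
\[
  \epsilon_T=\sup\ \ln\sum_i\Pr\big(\M_{1:T}(y^i)\in E_i\big).
\]
The supremum is over finitely many disjoint events $E_i$ and data $y^i\in\Y_T$
within distance $\rho$ of a common $y\in\Y_T$. Without a seed, this is
Definition~\ref{def:leak}.

\begin{thm}[Separation]\label{thm:price}
Let the hypotheses of Theorem~\ref{thm:law} hold with $p=2$.

\textup{(i)} Every randomized causal observer of width at most $\omega$ has
$\epsilon_T=\Omega(\sqrt T)$, and some such observer has
$\epsilon_T=O(\sqrt T)$.

\textup{(ii)} For each $T$ there is a deterministic map that reads all of
$y_{1:T}$, returns correct intervals of the same lengths as in
Theorem~\ref{thm:upper}\textup{(i)}, and has leakage $O(\sqrt T)$.
\end{thm}

\begin{proof}
\emph{Upper bound in} (i). Consider the density
$q(x)=\frac32\max\{1-|x|,0\}^2$. Its square root is $\sqrt{3/2}$-Lipschitz. For
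$\lambda>0$, the Cauchy--Schwarz inequality therefore gives
\[
  q(x-d)\le\Big(q(x)+\frac3{2\lambda}\Big)(1+\lambda d^2)
  \le\Big(q(x)+\frac3{2\lambda}\Big)e^{\lambda d^2}.
\]
For $|x|>2$ we also have $q(x-d)e^{-\lambda d^2}\le\frac32e^{-\lambda(|x|-1)}$.
Using the first bound on $[-2,2]$ and the second elsewhere, we get
$\int\sup_dq(x-d)e^{-\lambda d^2}dx\le1+9/\lambda$. With $\lambda=3\sqrt n/r$,
\begin{equation}\label{eq:envelope}
  \int_{\R^n}\sup_{\|d\|_2\le r}q^{\otimes n}(x-d)\,dx
  \le e^{\lambda r^2}(1+9/\lambda)^n\le e^{6r\sqrt n}.
\end{equation}
Form $\hat y$ by adding to each entry of $y$ an independent sample from $q$,
scaled by $s/4$, and publish \eqref{eq:input}. By \eqref{eq:envelope} with
$n=mT$ and $r=4\rho/s$, the leakage is at most $6r\sqrt n$.

\emph{Lower bound in} (i). We use the blocks from the proof of
Theorem~\ref{thm:law}. Divide $[-1,1]$ into $H$ equal steps, where
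$H=\lceil\max\{2\|a\|_2\sqrt n/\rho,\,2\|a\|_\infty/\nu\}\rceil$ and $n$ is the
number of blocks. We maintain $\theta_{1:l-1}$ and a family of pairs
$(\theta'_{1:l-1},E)$. The events $E$ are disjoint and concern the intervals
published before block $l$. Let $\Phi$ be the sum of their probabilities, each
under its own data. Initially there is one member and $\Phi=1$.

Let $U$ be the event $\zeta_l+h\in\chi_l$, and let $\varphi(x)$ be the sum over
members of $\Pr(E\cap U)$ when $\theta'_l=x$. By causality, $\Pr(E)$ does not
depend on $x$. By \eqref{eq:contain} and $\omega'<2h$, we have $\varphi(1)=\Phi$
and $\varphi(-1)=0$. So two neighboring grid points $x,x'$ satisfy
$\varphi(x')-\varphi(x)\ge\Phi/H$. Set $\theta_l=x$, and extend each member by
$(x,E\setminus U)$ and by $(x',E\cap U)$. This multiplies $\Phi$ by at least
$1+1/H$. By \eqref{eq:dist} and the choice of $H$, all resulting data are
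admissible and within $\rho$ of $y(\theta,\theta)$. Thus
$\epsilon_T\ge n\ln(1+1/H)=\Omega(\sqrt T)$.

\emph{Proof of} (ii). We remove the randomness from the upper bound by a random
covering, following ideas of \cite{ER,KORW}. Let $n=mT$ and $r=4\rho/s$, and
round $4y/s$ to a nearest point $u$ of $n^{-1}\Z^n$. This moves it by at most
$1/2$ in the $\ell_2$ norm. Entries of admissible data are at most $e^{O(T)}$ in
magnitude, so the set $\Lambda$ of rounded points has $\ln\#\Lambda=O(T^2)$.

Put $L=\ln(3\#\Lambda)$, and draw a Poisson process of unit intensity on
$\R^n\times(0,\infty)$. Call its point $(o,t)$ eligible for $u$ if
$t<Lq^{\otimes n}(o-u)$. A given $u\in\Lambda$ has no eligible point with
probability $e^{-L}$. By \eqref{eq:envelope}, the number of points eligible for
some $u'$ within $2r+1$ of $u$ is Poisson with mean at most
$M=Le^{6(2r+1)\sqrt n}$. It exceeds $3M$ with probability at most
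$e^{-M}\le e^{-L}$.

By a union bound, some realization avoids all of these events. Fix it, assign an
eligible point to each $u\in\Lambda$, and put $\hat y=so/4$. Then
$\|\hat y-y\|_\infty\le s/2$, so \eqref{eq:input} is correct. Rounded points
from one ball are within $2r+1$ of each other. The leakage is therefore at most
$\ln(3M)=O(\sqrt T)$.
\end{proof}

\section{Illustrative Example}

Consider $N$ agents with scalar states, each measured separately, whose total is
published:
\begin{equation}\label{eq:market}
  C=I,\qquad W=\bar wI,\qquad V=\nu I,\qquad\Gamma=\mathbf 1^\top,\qquad p=2.
\end{equation}

\begin{cor}[Exact Constant]\label{cor:sum}
For \eqref{eq:market} with any coupling matrix $A$ and
$0<2N\nu<\omega<2N\bar w$, every interval observer of width at most $\omega$
satisfies
\[
  \epsilon_T\ge(1+o(1))\,\frac32\,(2\pi N)^{1/3}
  \Big(\frac{\rho T}{\omega-2N\nu}\Big)^{2/3},
\]
and an observer of the form \eqref{eq:output} attains equality.
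\end{cor}

\begin{proof}
The estimator $\hat z_k=\mathbf 1^\top y_k$ has $\hat R=N\nu$ and
$\gamma=\sqrt N$. In particular, $\omega_0\le2N\nu$, while
$\omega_\infty\ge2N\bar w$. Theorem~\ref{thm:upper}(ii) gives the upper bound.
For the lower bound, take $x\in(\omega/(2N),\bar w)$. Then $b=1$,
$a=(x-\nu)\mathbf 1$, $h=Nx$ is a probe, whose second run has state
$x\mathbf 1$ and sensor error $-\nu\mathbf 1$. As $x\to\omega/(2N)$, we have
$2\|a\|_2\to(\omega-2N\nu)/\sqrt N$. Now apply \eqref{eq:lower}.
\end{proof}

For $N=5$, $\bar w=1$, $\nu=1/2$, $\rho=1$ and $\omega=9$, the least leakage is
asymptotically about $1.88\,T^{2/3}$ nats.

The market model in \cite{KM} has the form \eqref{eq:market} with
$\bar w=\nu=1/2$ and a doubly stochastic $A$, so it falls outside
Corollary~\ref{cor:sum}. Its thresholds are $\omega_0=N$ and
$\omega_\infty=\infty$. Theorem~\ref{thm:law} therefore applies to every finite
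width above $N$. For $\omega\ge4N$ we can also find the dependence on all
parameters.

The disturbance $w_k=\mathbf 1$ gives $x_k=(k/2)\mathbf 1$. This is a probe with
$b=\lfloor\omega/N\rfloor+1\le2\omega/N$ and
$2b\|a\|_2\le\sqrt N\,b^{5/2}$. For the upper bound, let
$b'=\lfloor\omega/(4N)\rfloor\ge\omega/(8N)$. Once every $b'$ steps, average
$\mathbf 1^\top y_k$ over the last $b'$ steps. The total moves by at most $N/2$
per step, so this average stays within $Nb'\le\omega/4$ of $z_k$ until the next
update. Quantize the averages with $s=\omega/2$. The proof of
Theorem~\ref{thm:upper}(ii) applies with $\lfloor T/b'\rfloor$ samples and
$\gamma=\sqrt{N/b'}$. Comparing with \eqref{eq:lower}, we find that as
$T\to\infty$ the least leakage is within absolute constant factors of
\[
  N^{4/3}\,\omega^{-5/3}\,(\rho T)^{2/3}.
\]

\section{Conclusion and Future Work}

For bounded-error LTI systems with noisy sensors, and for widths strictly
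between $\omega_0$ and $\omega_\infty$, the least leakage of a deterministic
interval observer under $\ell_p$ adjacency grows as $T^{p/(p+1)}$.
History-dependent quantization attains this order. Under $\ell_2$ adjacency, the
exponent $2/3$ comes from requiring causality and determinism together, since
dropping either one allows $O(\sqrt T)$. We have not determined the leading
constant for a general plant, nor the behavior at the two endpoint widths. It
also remains open whether a fully explicit quantizer can avoid the logarithmic
loss of \eqref{eq:explicit}.

\end{document}
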